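# SDNR Limits of Isotropic One-bit Threshold Precoding in Large-Scale Multi-User Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Kammoun, Alouini and Al-Naffouri computed the signal-to-distortion-plus-noise ratio (SDNR) of the one-bit quantized box-constrained precoder. This paper asks how much better a transmitter of the same structure can do. That precoder always sends a vector $\operatorname{sgn}(Bu)$, where $B$ is independent of the symbols and has one column per user. We allow $K$ columns per user, any rule for choosing $u$, and any isotropic $B$, meaning that the choice of its column space is unaffected by rotations of the user space. The channel is real i.i.d. Gaussian, the symbols are BPSK, and the numbers of users and antennas grow with ratio $\delta$.

For $K=1$, no such precoder exceeds five times the SDNR of the tuned box precoder, at any load or SNR. As $\delta\to0$, the largest gain over all SNRs tends exactly to $\pi e^2/6$, or 5.9 dB. More generally, for fixed $K\ge1$ and SNR at least $\delta^{-2K}$, the optimal SDNR is asymptotic to $(e/(K\delta))^{2K}$. Without noise, the exponent $2K$ remains optimal for $1/2<K<1$ and is attained by matrices independent of the channel. Such matrices give only bounded SDNR when $K<1/2$. The constructions use exhaustive search.

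## I. Introduction

One-bit digital-to-analog converters make large antenna arrays inexpensive, but they turn precoding into a discrete problem. A common remedy is to solve a continuous problem and transmit the signs of its solution. Ma, Kammoun, Alouini and Al-Naffouri [1] analyzed this procedure for box-constrained regularized least squares and found that tuning the box reduces the quantization distortion. This raises the question of how much more could be gained from another objective, a better rounding rule or a longer search.

We answer it for a class of transmitters suggested by the box precoder itself. By the optimality conditions, its output is the sign of a matched filter applied to the residual. With $m$ users, all antennas are therefore driven by $m$ real numbers, through a linear network that does not change with the symbols. We call any transmitter of this form a *threshold precoder*, and we call the number of inputs of the network its *rank*.

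**Related works.** Linear-quantized precoders were analyzed through Bussgang's decomposition in [2]. They were optimized rigorously over a spectral family in [3], and the benefit of higher-rank linear processing was observed in [7]. Non-linear designs include SQUID [2], linear programming relaxations [5], and a branch-and-bound search over the entries that a relaxation leaves fractional [6].

The closest optimality result is due to Wu, Ma, Liu and Clerckx [4]. They analyze quantized least squares with a mixed $\ell_\infty^2$–$\ell_2^2$ penalty, and prove that the best $\ell_2^2$ weight in this two-parameter family is zero. Our converse covers that family and places no restriction on the objective or the algorithm.

Counting the cells of a hyperplane arrangement [8] is a known route to lower bounds in oversampled quantization [9] and one-bit compressed sensing [10]; see also [11]. We borrow this idea for the converse. In those works the arrangement acts on the signal and the reconstruction rule is free. Here the input is free and the reconstruction is imposed by the channel. Our main task is to show that the counting bound is nevertheless attained at small load, including its constant.

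**Contributions.** All results concern real i.i.d. Gaussian channels and isotropic networks (Definition 1). The dimensions grow first, at a fixed load $\delta$.

1. *A converse at every load and SNR.* We bound the SDNR of every threshold precoder. At rank $m$, the tuned precoder of [1] is within a factor 5, or 7 dB, of this bound.
2. *A matching construction at small load.* At rank $Km$ with $K\ge1$ and SNR at least $\delta^{-2K}$, the optimal SDNR is $(1+o(1))(e/(K\delta))^{2K}$. The largest possible improvement on [1] at equal rank tends to $\pi e^2/6$.
3. *Fewer inputs than users.* Without noise, a channel-independent network attains the optimal exponent $2K$ for $1/2<K<1$. For $K<1/2$, every channel-independent network has bounded SDNR.

Section II gives the model, and Section III revisits the box precoder. Section IV states the main results, and Section V evaluates the bounds. The proofs are in the Appendices.

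**Notations.** Logarithms are natural and $h$ is the binary entropy. The map $\operatorname{clip}_b$ projects each entry onto $[-b,b]$. A standard Gaussian vector or matrix has i.i.d. $\mathcal N(0,1)$ entries. The Gaussian width of a set $U$ is $w(U)=\mathbb E\sup_{q\in U}g^Tq$, with $g$ standard Gaussian. "With high probability" (w.h.p.) refers to $m\to\infty$.

## II. System model and problem formulation

A base station with $n$ antennas transmits $Lx$, with $x\in\{\pm1\}^n$, to $m$ users. They receive
$$y=LHx+z,\qquad z\sim\mathcal N(0,\sigma^2I_m),$$
where the noise is independent of all other variables. We write $\mathrm{snr}=L^2/\sigma^2\in(0,\infty]$. The assumptions are those of [1].

**Assumption 1 (Growth regime).** The dimensions tend to infinity with $\delta=m/n$ fixed.

**Assumption 2 (Channel and symbols).** The entries of $H$ are i.i.d. $\mathcal N(0,1/n)$. The symbol vector $s$ is uniform on $\{\pm1\}^m$ and independent of $H$.

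**Signal-to-distortion-plus-noise ratio.** The gain of a precoder is $\xi=\frac1m\mathbb E[s^THx]$, and
$$\mathrm{SDNR}=\frac{\xi^2}{\frac1m\mathbb E\|Hx-\xi s\|^2+1/\mathrm{snr}},$$
with value zero if $\xi=0$. This is the quantity $\mathrm{SDNR}^l_{\mathrm{avg},q}$ of [1], with receiver scaling $1/(L\xi)$.

**Definition 1 (Threshold precoder).** A *network* of rank $k$ is a random matrix $B\in\mathbb R^{n\times k}$ such that $(H,B)$ is independent of $s$. Its codebook is
$$\mathcal C(B)=\{\operatorname{sgn}(Bu):u\in\mathbb R^k,\ Bu\text{ has no zero entry}\}.$$
A *threshold precoder* is any measurable rule that selects $x\in\mathcal C(B)$ from $(H,B,s)$. The network and the precoder are *isotropic* if $(OH,\operatorname{range}B)$ has the law of $(H,\operatorname{range}B)$ for every orthogonal $m\times m$ matrix $O$.

The network $H^T$ is isotropic, and so is every network independent of $H$. The matched filter, zero-forcing and regularized zero-forcing precoders all produce vectors in the range of $H^T$.

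Let $S_K(\delta,\mathrm{snr})$ be the supremum of $\liminf_m\mathrm{SDNR}$ over all sequences of isotropic threshold precoders of rank $\lfloor Km\rfloor$. Our upper bounds also hold with $\limsup$ in place of $\liminf$.

## III. Performance analysis of the quantized box-constrained precoder

The precoder of [1], called the *box precoder* below, is $x=\operatorname{sgn}(\hat x)$ with
$$\hat x\in\arg\min_{\|v\|_\infty\le A}\ \|Hv-s\|^2+\lambda\|v\|^2.\tag{1}$$

**Proposition 1 (Threshold structure).** Almost surely, the following hold for all $A>0$.

(a) If $\lambda>0$, then $\operatorname{sgn}(\hat x)\in\mathcal C(H^T)$, however zero entries are rounded.

(b) If $\lambda=0$ and $H\hat x\ne s$, then $\mathcal C(H^T)$ contains every sign vector that agrees with $\hat x/A$ wherever $|\hat x_i|=A$.

*Proof.* See Appendix A. ∎

Since $A$ may depend on the data, the proposition covers SQUID and the family of [4]. Part (b) shows that even an exhaustive search over the fractional entries stays in $\mathcal C(H^T)$.

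**Review of the limiting SDNR.** Let $Z\sim\mathcal N(0,1)$ and $a=\delta\sqrt{\pi/2}$. We use [1, Proposition 1 and Theorems 7–8]; see also [4]. For $A,\lambda>0$, the system
$$\tau^2\delta=1+\mathbb EX^2,\qquad \beta=2\tau\delta-2\mathbb E[ZX],\qquad X=\operatorname{clip}_A\!\Big(\frac{Z}{1/\tau+2\lambda/\beta}\Big)\tag{2}$$
has a unique positive solution $(\tau,\beta)$. The gain of the box precoder tends to $1/(\tau a)$, and its mean squared distortion tends to $\mathbb E(1-|X|/(\tau a))^2$. With $Y=X/\tau$, this reads
$$\lim_m\frac1{\mathrm{SDNR}}=\frac{\mathbb E(a-|Y|)^2+a^2/\mathrm{snr}}{\delta-\mathbb EY^2}.\tag{3}$$
Convergence in probability passes to the expectations because $\|Hx\|^2/m\le\|H\|^2/\delta$ is uniformly integrable.

Let $S_{\rm box}(\delta,\mathrm{snr})$ be the supremum of the limiting SDNR over $A,\lambda>0$.

**Proposition 2 (Tuned box precoder at small load).** As $\delta\to0$, uniformly in $\mathrm{snr}$,
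$$\frac1{S_{\rm box}}=(1+o(1))\Big(\frac{\pi\delta^2}{6}+\frac{\pi\delta}{2\,\mathrm{snr}}\Big).$$

*Proof.* See Appendix A. ∎

## IV. Performance limits of threshold precoders

### A. Converse bounds

Let $N(n,k)=\sum_{i=0}^{k-1}\binom{n-1}{i}$.

**Theorem 1 (Converse in finite dimensions).** Under Assumption 2 and for $m\ge2$, every isotropic threshold precoder of rank $k$ satisfies
$$\frac1{\mathrm{SDNR}}\ \ge\ \Big(\frac{m+1}{m-1}N(n,k)^{\frac2{m-1}}-1\Big)^{-1}+\frac{\pi\delta}{2\,\mathrm{snr}}.$$
If $s$ is instead standard Gaussian, the bound holds without isotropy.

*Proof.* See Appendix B. ∎

Letting the dimensions grow gives
$$\frac1{S_K}\ge D_K(\delta)+\frac{\pi\delta}{2\,\mathrm{snr}},\qquad D_K(\delta)=\Big(e^{2h(\min\{K\delta,1/2\})/\delta}-1\Big)^{-1}.\tag{4}$$
Since $h(p)\le p\ln(e/p)$, we have $D_K(\delta)\ge(K\delta/e)^{2K}$ whenever $K\delta\le1/2$.

**Theorem 2 (Uniform gap of the box precoder).** Under Assumptions 1 and 2, for every $\delta>0$ and $\mathrm{snr}\in(0,\infty]$,
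$$S_{\rm box}\le S_1\le5\,S_{\rm box}.$$

*Proof.* See Appendix B. ∎

### B. Matching constructions

**Theorem 3 (Optimal SDNR at small load).** Fix $K\ge1$. Under Assumptions 1 and 2, as $\delta\to0$ and uniformly over $\mathrm{snr}\ge\delta^{-2K}$,
$$S_K(\delta,\mathrm{snr})=(1+o(1))\Big(\frac e{K\delta}\Big)^{2K}.$$

*Proof.* The upper bound follows from (4). See Appendix D for the lower bound. ∎

The network used is Gaussian and only weakly correlated with $H^T$. The precoder selects the codeword whose image is closest to a multiple of $s$.

**Corollary 1 (Largest improvement at equal rank).**
$$\lim_{\delta\to0}\ \sup_{\mathrm{snr}}\ \frac{S_1(\delta,\mathrm{snr})}{S_{\rm box}(\delta,\mathrm{snr})}=\frac{\pi e^2}{6}\approx3.87.$$

*Proof.* Proposition 2 and (4) have the same noise term, and their distortion terms have limiting ratio $\pi e^2/6$. This gives the upper bound. Theorem 3 gives equality at $\mathrm{snr}=\infty$. ∎

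The order $\delta^{-2}$ of the noiseless box precoder is thus a limit of its rank. No computation improves this order on an isotropic network of rank $m$, whereas any fixed $K>1$ does.

**Theorem 4 (Channel-independent networks).** Under Assumptions 1 and 2, let $\mathrm{snr}=\infty$. There are constants $C_K$ for which the following hold at rank $\lfloor Km\rfloor$.

(a) If $1/2<K<1$ and $\delta$ is small enough, a threshold precoder with $B$ independent of $H$ achieves
$$\liminf_m\mathrm{SDNR}\ge\delta^{-2K}\big(\ln(1/\delta)\big)^{-C_K}.$$

(b) If $0<K<1/2$, every threshold precoder with $B$ independent of $H$ has $\limsup_m\mathrm{SDNR}\le C_K$, for every $\delta$.

*Proof.* See Appendices D and E. ∎

By (4), the exponent in (a) is optimal among all isotropic networks. The quantizer is essential here, since without it the received vector would lie in a subspace of dimension at most $Km<m$. Turning $u$ through a small angle $\phi$ moves $\operatorname{sgn}(Bu)/\sqrt n$ by about $\sqrt\phi$. The codebook therefore behaves like a set of dimension $2Km$, which explains the transition at $K=1/2$.

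## V. Numerical results

The table evaluates the formulas at $\mathrm{snr}=\infty$; it involves no simulation. The box precoder uses the limiting tuning $Y=\operatorname{clip}_a(Z)$ from Appendix A.

| Load $\delta$ | 0.05 | 0.10 | 0.15 | 0.20 |
|---|---|---|---|---|
| Box precoder (3), dB | 28.5 | 22.1 | 18.3 | 15.4 |
| Upper bound (4) at rank $m$, dB | 34.5 | 28.2 | 24.5 | 21.7 |

The last two loads are those simulated in [1]. At these loads and without noise, no isotropic precoder of rank $m$ gains more than 6.3 dB.

## VI. Conclusion

Among isotropic threshold precoders of its rank, the tuned box precoder is within 7 dB of the optimal SDNR, and its largest gap tends to 5.9 dB at small load. At high SNR, a larger rank improves the order of the SDNR by exactly the amount that counting allows.

Our constructions take exponential time, and their guarantees are asymptotic in $\delta$. We have not determined the best constant for the particular network $H^T$, the optimum at intermediate SNR, or whether isotropy can be dropped for BPSK symbols.

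## Appendix A. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Put $u=s-H\hat x$. For $\lambda>0$, the optimality conditions of (1) give $\hat x=\operatorname{clip}_A(H^Tu/\lambda)$. Here $u\neq0$, since $u=0$ would imply $\hat x=0$ and then $u=s$.

For $\lambda=0$, they give $(H^Tu)_i=0$ if $|\hat x_i|<A$, and $\hat x_i(H^Tu)_i\ge0$ otherwise.

In both cases, the sign vector $x$ in question satisfies $x_i(H^Tu)_i\ge0$ for all $i$, with $u\ne0$. Almost surely, any $\min\{m,n\}$ columns of $H$ are linearly independent. The columns orthogonal to $u$ are then linearly independent. A small perturbation of $u$ gives the corresponding entries of $H^Tu$ any prescribed signs and preserves the other signs. ∎

**Admissible tunings.** In (3), we always have $Y=\operatorname{clip}_b(\varsigma Z)$ with $b>0$ and $0<\varsigma<1$. Conversely, take such a $Y$ with $\mathbb E[ZY]<\delta$. Then $\mathbb EY^2\le\mathbb E[ZY]<\delta$, and (2) is solved by
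$$\tau=(\delta-\mathbb EY^2)^{-1/2},\quad \beta=2\tau(\delta-\mathbb E[ZY]),\quad A=b\tau,\quad\lambda=\frac{\beta}{2\tau}\Big(\frac1\varsigma-1\Big).$$
Since $\mathbb E[ZY]\le\mathbb P(|Z|<b)$, we may let $\varsigma\uparrow1$. Thus the right side of (3) at $Y=\operatorname{clip}_b(Z)$ bounds $1/S_{\rm box}$ from above whenever $\mathbb P(|Z|<b)<\delta$.

The choice $b=a$ is always admissible. The density of $|Z|$ is at most $\sqrt{2/\pi}$, and $\mathbb P(|Z|\le v)\ge\sqrt{2/\pi}\,(v-v^3/6)$. For this choice, integration gives
$$\mathbb E(a-|Y|)^2\le\frac{\pi\delta^3}6,\qquad \frac{\mathbb EY^2}{\delta}\le\frac{\pi\delta}2-\frac{\pi\delta^2}3+\frac{\pi^2\delta^4}{60}.\tag{5}$$

**Proof of Proposition 2.** The upper bound follows from (3), (5) and $a^2/\delta=\pi\delta/2$. For the lower bound, every tuning has $|Y|\le|Z|$. Hence
$$\mathbb E(a-|Y|)^2\ge\mathbb E(a-|Z|)_+^2=(1+o(1))\pi\delta^3/6,$$
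while the denominator of (3) is at most $\delta$. ∎

## Appendix B. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** We may assume $\xi\ne0$. Let $\Theta$ be the minimum over $x\in\mathcal C(B)$ of the squared sine of the angle between $Hx$ and $s$. A zero vector $Hx$ is assigned the value 1.

By Lemma 3, the codebook consists of at most $N=N(n,k)$ antipodal pairs. By isotropy, the law of $\Theta$ is unchanged when $s$ is rotated uniformly at random. For Gaussian $s$, this holds for every network. Lemma 4 and a union bound give $\mathbb P(\Theta\le v)\le Nv^{(m-1)/2}$. With $v_0=N^{-2/(m-1)}$,
$$\mathbb E\Theta\ge\int_0^{v_0}\big(1-Nv^{(m-1)/2}\big)\,dv=\frac{m-1}{m+1}v_0.$$

Put $P=\frac1m\mathbb E\|Hx\|^2$, so that $\frac1m\mathbb E\|Hx-\xi s\|^2=P-\xi^2$. We have $|s^THx|\le\|Hx\|\|s\|\sqrt{1-\Theta}$, and $\|s\|$ is independent of $\Theta$. The Cauchy–Schwarz inequality gives $\xi^2\le P(1-\mathbb E\Theta)$. Therefore
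$$\frac{P-\xi^2}{\xi^2}\ge\Big(\frac1{\mathbb E\Theta}-1\Big)^{-1}.$$
Finally, $m|\xi|\le\mathbb E\|H^Ts\|_1\le\sqrt{2mn/\pi}$, so $1/\xi^2\ge\pi\delta/2$. Adding the distortion and noise terms proves the theorem. ∎

**Proof of Theorem 2.** The first inequality follows from Proposition 1. By (3) and (4), the second follows from an admissible tuning for which
$$R_1=\frac{\mathbb E(a-|Y|)^2}{(\delta-\mathbb EY^2)D_1(\delta)}\le5,\qquad R_2=\frac\delta{\delta-\mathbb EY^2}\le5.$$

*Case 1: $\delta\le1/2$.* Take $b=a$. By (5), $1/R_2\ge1-\pi\delta/2+\delta^2>0.46$. The series of $h$ gives $1/D_1\le\delta^{-2}e^{2-\delta-\delta^2/3}$. Hence
$$R_1\le\frac{\pi e^2/6}{(1-\pi\delta/2+\delta^2)(1+\delta+5\delta^2/6)}.$$
The denominator is convex on $[0,1/2]$ and has negative derivative at $1/2$. Its minimum is thus its value at $1/2$, which exceeds $0.79$. So $R_1<4.9$.

*Case 2: $\delta\ge1/2$.* Take $b=1/2$. Then $\mathbb P(|Z|<b)<0.39$, $\mathbb E|Y|>0.402$ and $\mathbb EY^2<0.186$. It follows that $R_2<1.6$ and
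$$\mathbb E(a-|Y|)^2\le1.571\delta^2-\delta+0.186\le(1.571\delta-0.5)(\delta-0.186).$$
Put $v=1/\delta\in(0,2]$, so that $1/D_1=4^v-1$. The function $(4^v-1)/v$ is convex, and so lies below its chord on $[0,2]$. Therefore
$$R_1\le(1.571-0.5v)(1.387+3.057v)<4.95.\qquad∎$$

## Appendix C. A second moment theorem with exponential slack

The second moment estimates of Appendix D give a solution only with probability $e^{-\epsilon m}$. This section raises that probability to $1-o(1)$ with almost no loss in accuracy. Combining a second moment bound with concentration goes back to Frieze [12]. Showing that a large solution set survives a few extra constraints is an idea from sharp threshold proofs for perceptrons [13]. The version below applies to small Euclidean balls.

**Theorem 5.** There is an absolute constant $C_*$ with the following property. Fix $\epsilon,\eta,\gamma,\theta\in(0,1/2)$ such that
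$$C_*\epsilon^{1/3}\ln(1/\theta)\le\eta\gamma^2.\tag{6}$$
Let $G$ be a standard Gaussian matrix with $m$ rows. Let $(a_t,q_t)_{t\in T}$ be a nonempty finite deterministic family with $\|a_t\|\le2\sqrt m$ and $\|q_t\|=1$. Define
$$E_t=\{\|a_t+Gq_t\|\le\theta\sqrt m\}.$$
Suppose that $\mathbb P(E_t)\ge p>0$ for all $t$. With $M=|T|p$ and sums over ordered pairs, suppose also that
$$\sum_{\|q_t-q_{t'}\|<\gamma}\mathbb P(E_t\cap E_{t'})\le e^{-\eta m}M^2,\tag{7}$$
$$\sum_{\|q_t-q_{t'}\|\ge\gamma}\mathbb P(E_t\cap E_{t'})\le e^{\epsilon m}M^2.\tag{8}$$
Then $\min_t\|a_t+Gq_t\|\le\theta(1+\theta)\sqrt m$ w.h.p., uniformly over such families.

We call a set of indices *separated* if its vectors $q_t$ have pairwise distances at least $\gamma$. A large separated set can satisfy a small number of new rows very accurately.

**Lemma 1.** There is an absolute constant $C_0$ with the following property. Let $G$ be standard Gaussian with $j$ rows, let $J\ge1$ be an integer, and let $0<\gamma\le1$. Let $(a_t,q_t)_{t\in F}$ be deterministic and separated, with $\|q_t\|=1$ and $\|a_t\|\le r$. If $r^2\ge C_0j$ and $\ln|F|\ge C_0Jr^2/\gamma^2$, then
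$$\mathbb P\Big(\min_{t\in F}\|a_t+Gq_t\|>2^{1-J}r\Big)\le C_0Je^{-r^2/C_0}.$$

*Proof.* **Step 1: Halving the residual.** We claim that, for an absolute constant $C_1$, if $r^2\ge400j$ and $|F|\ge e^{C_1r^2/\gamma^2}$, then at least $|F|e^{-C_1r^2/\gamma^2}$ indices satisfy $\|a_t+Gq_t\|\le r/2$, except with probability $6e^{-r^2/800}$.

The ball of radius $r$ has an $(r/10)$-net of size at most $21^j$. Keep at least $21^{-j}|F|$ indices whose offsets lie within $r/10$ of one net point $b$. After a rotation, $b=-\|b\|e_1$. Let $g^T$ be the first row of $G$.

A single unit vector has width zero. Adding a unit vector to a nonempty set of unit vectors increases its width by less than 1. By Sudakov's inequality, a separated set $U$ has width at least $c\gamma\sqrt{\ln|U|}$. We can therefore form disjoint groups greedily, each with width in $[\|b\|,\|b\|+1]$ and size at most $\Lambda=2e^{r^2/(c\gamma)^2}$, until fewer than $\Lambda$ indices remain.

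In each group, select the index maximizing $g^Tq_t$. This maximum is within $r/10$ of the width, except with probability $2e^{-r^2/200}$. The selection uses only $g$, so the other $j-1$ entries of $Gq_t$ are standard Gaussian. Their norm is at most $r/10$, except with probability $e^{-r^2/800}$. When both bounds hold,
$$\|a_t+Gq_t\|\le3r/10+1\le r/2.$$
By Markov's inequality, at least half of the groups succeed, except with probability $6e^{-r^2/800}$. There are at least $21^{-j}|F|/\Lambda-1$ groups, which proves the claim.

**Step 2: Iteration.** With independent standard Gaussian matrices $G_l$, write
$$G=\sum_{l=0}^{J-1}\frac{\sqrt3}{2}2^{-l}G_l+2^{-J}G_J.$$
Reveal the summands in order and absorb each into the offsets. Before stage $l$, the retained offsets have norm at most $2^{-l}r$. Divide by $2^{-l}\sqrt3/2$ and apply Step 1 with radius $2r/\sqrt3$.

For large $C_0$, some index survives all $J$ stages. Its offset has norm at most $2^{-J}r$. The last summand adds at most $2^{-J}r$, except with probability $e^{-r^2/8}$. ∎

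**Proof of Theorem 5.** Put $j=\lceil2\sqrt\epsilon\,m\rceil$ and $r=\epsilon^{1/6}\sqrt m$. For large $C_*$, condition (6) gives $\epsilon\le\eta/4$. It also makes $j/r^2$ and $r^{-2}\ln\binom mj$ smaller than any prescribed absolute constant, once $m$ is large.

**Step 1: Spreading the offsets.** Let $O$ be a uniform orthogonal matrix and $R$ a set of $j$ coordinates. Concentration on the sphere gives $\mathbb P(\|(Oa_t)_R\|>r)\le2e^{-cr^2}$. The sum of these bounds over $R$ tends to zero. So there is a fixed $O$ for which at least half of the indices satisfy $\|(Oa_t)_R\|\le r$ for every $R$. Keep only these indices, and replace $(a_t,G)$ by $(Oa_t,OG)$. The events $E_t$ do not change.

**Step 2: Many separated solutions.** Let $X$ count the retained indices for which $E_t$ holds. Let $X'$ count the ordered pairs of such indices at distance less than $\gamma$, including the diagonal. We have $\mathbb EX\ge M/2$ and $\mathbb EX^2\le2e^{\epsilon m}M^2$. The Paley–Zygmund and Markov inequalities give
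$$\mathbb P(X\ge M/4)\ge\frac{e^{-\epsilon m}}{32},\qquad \mathbb P\big(X'>64e^{(\epsilon-\eta)m}M^2\big)\le\frac{e^{-\epsilon m}}{64}.$$
By Turán's theorem, the solutions contain a separated set of size at least $X^2/X'$. Hence the event $\mathcal A$ that they contain a separated set of size at least $e^{\eta m/2}$ has probability at least $e^{-\epsilon m}/64$.

**Step 3: Discarding a few rows.** For $|R|=j$, let $\mathcal A_R$ be the event that some separated set of at least $e^{\eta m/2}$ retained indices satisfies $\|(a_t+Gq_t)_{R^c}\|\le\theta\sqrt m$. By Lemma 5, $G$ differs from a matrix in $\mathcal A$ in at most $j$ rows, except with probability $64e^{-3\epsilon m}$. So w.h.p. some $\mathcal A_R$ holds.

**Step 4: Restoring these rows.** For fixed $R$, the event $\mathcal A_R$ depends only on the rows outside $R$. Condition on those rows and choose a separated set witnessing $\mathcal A_R$. Apply Lemma 1 to the rows in $R$, with $J=\lceil1+2\log_2(1/\theta)\rceil$. Its hypotheses follow from Step 1 and (6).

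Except with probability $C_0Je^{-r^2/C_0}$, some index of the set has $\|(a_t+Gq_t)_R\|\le\theta^2\sqrt m$. The sum of these failure probabilities over all $\binom mj$ sets $R$ tends to zero. ∎

## Appendix D. Proofs of Theorem 3 and Theorem 4(a)

### A. Preliminaries

Fix $K>1/2$. Put $k=\lfloor Km\rfloor$, $d=k-1$ and $\ell=\ln(1/\delta)$. Constants $C$, including those in $O(\cdot)$, depend only on $K$. We first take $\delta$ small and then $m$ large, so factors $e^{o(m)}$ can be absorbed.

**Goal.** We select $\binom nd$ codewords whose pairwise geometry is explicit, and verify the hypotheses of Theorem 5 for them.

### B. A code indexed by the vertices of the arrangement

Let $B$ be an $n\times k$ standard Gaussian matrix with rows $b_i^T$. Let $T$ be the family of $d$-subsets of $\{1,\dots,n\}$. For $t\in T$, let $u_t$ be the unit vector orthogonal to $\{b_i:i\in t\}$ with positive last coordinate.

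We use the classical correspondence between vertices and cells [14]. In the affine space $\{u:u_k=1\}$, the hyperplanes $b_i^\perp$ almost surely form a simple arrangement, with one vertex on each ray $\mathbb R_+u_t$. Each vertex minimizes the first coordinate on the closure of exactly one cell, and no cell has two minimizers. Let $x_t$ be the sign vector of that cell. The codewords $x_t\in\mathcal C(B)$ are then distinct, and
$$(x_t)_i=\operatorname{sgn}(b_i^Tu_t)\qquad(i\notin t).$$

**Lemma 2.** Let $t,t'$ be uniform in $T$, independent of each other and of $B$. Let $\phi$ be the angle between $u_t$ and $u_{t'}$. Let $\Delta$ be the fraction of entries in which $x_t$ and $x_{t'}$ differ.

(a) For $v>0$, $\ \mathbb P(\sin\phi\le v)\le(v+K\delta)^d$.

(b) Let $f\ge0$ be a function of the lines $\mathbb Ru_t$ and $\mathbb Ru_{t'}$, and let $0<v\le1$. Then $\mathbb E[f;\sin\phi\ge v]\le e^{dK\delta/v}\,\mathbb E_0f$, where $\mathbb E_0$ refers to two independent uniform lines.

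(c) For $v\ge\delta$, $\ \mathbb P(\Delta\le v)\le(Cv)^d$.

(d) $\mathbb P(|\Delta-\phi/\pi|>\delta^{1/4})\le2e^{-m/\sqrt\delta}$.

*Proof.* Let $I=|t\cap t'|$. Since $\mathbb E\binom Ii\le\binom di(d/n)^i$, we have $\mathbb Ev^{-I}\le(1+K\delta/v)^d$ for $0<v\le1$.

Given $t$, $t'$ and the shared rows, the two lines are independent and uniform in a subspace of dimension $k-I$. By Lemma 4, $\mathbb P(\sin\phi\le v\mid I)\le v^{d-I}$, which gives (a).

Given $I<d$, the law of the pair of lines is rotation invariant, and their angle has density proportional to $\sin^{d-I-1}$. The integral of this function increases with $I$. So the density of the pair with respect to independent lines is at most $\sin^{-I}\phi$. This gives (b).

Now condition on $t$, $t'$ and the rows in $t\cup t'$. The number of disagreements outside $t\cup t'$ is binomial, with success probability $\phi/\pi$ and at least $n-2d\ge n/2$ trials. Hoeffding's inequality gives (d).

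If $\phi\ge4\pi v$, Chernoff's bound shows that $\Delta\le v$ has conditional probability at most $e^{-n\phi/(16\pi)}$. Split the range of $\phi$ at the points $2^l4\pi v$, and use (a) and $nv\ge m\ge d/K$. This gives
$$\mathbb P(\Delta\le v)\le(Cv)^d\Big(1+\sum_{l\ge0}\big(2^le^{-2^l/(4K)}\big)^d\Big),$$
which proves (c). ∎

### C. The network and the reduction to Theorem 5

Set
$$\theta_0=e^{4/\ell}(K\delta/e)^K,\qquad\Delta_0=\ell^{-(2K+2)/(K-1/2)}.$$
With $\mu=\sqrt{1+\omega^2}$, choose the other parameters as follows.

| | $\omega$ | $\nu$ | $\theta$ | $\epsilon$ |
|---|---|---|---|---|
| $K\ge1$ | $\ell$ | $\mu\sqrt{\pi K\delta/2}$ | $\theta_0$ | $\delta^{1/9}$ |
| $1/2<K<1$ | $\Delta_0^2\ell^{-4}$ | $0$ | $\theta_0/\sqrt e$ | $2\omega^2$ |

Let $\eta=1/\ell$ and $\gamma=2\sqrt{\Delta_0}/\mu$. In both cases, (6) holds for small $\delta$.

Let $W$ be an $m\times n$ standard Gaussian matrix independent of $B$. For $K\ge1$, let $B_1$ consist of the first $m$ columns of $B$. For $K<1$, put $B_1=0$. Couple the channel and the network by
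$$H=\frac{W+\nu B_1^T}{\sqrt{n(1+\nu^2)}}.$$
This $H$ has the required law, and the transmitter draws $B$ from its conditional law given $H$. For $K<1$, the network is independent of $H$. For $K\ge1$, the map $(W,B_1)\mapsto(OW,B_1O^T)$ preserves the joint law and the range of $B$, and sends $H$ to $OH$. In both cases the network is isotropic.

We first aim at an independent standard Gaussian target $g\in\mathbb R^m$, which we treat as an extra column of $W$. Define
$$G=[-g,\ W],\qquad q_t=\frac1\mu\Big(\omega,\frac{x_t}{\sqrt n}\Big),\qquad a_t=\frac{\nu}{\mu\sqrt n}B_1^Tx_t.$$
Then $G$ is independent of $B$, and
$$\mu(a_t+Gq_t)=\sqrt{1+\nu^2}\,Hx_t-\omega g.\tag{9}$$
The correlation of a pair is $\rho=q_t^Tq_{t'}=1-2\Delta/\mu^2$. In particular, $\|q_t-q_{t'}\|<\gamma$ exactly when $\Delta<\Delta_0$.

For $K<1$, the offsets vanish and we put $T_0=T$.

For $K\ge1$, we work on the event of Lemma 7, which holds w.h.p. The vector $B^Tx_t/n$ has inner product $\|Bu_t\|_1/n\ge\sqrt{2/\pi}-C\sqrt\delta$ with $u_t$. Its norm is at most $\sqrt{2/\pi}+C\sqrt\delta$. It is therefore within $C\delta^{1/4}$ of $\sqrt{2/\pi}\,u_t$. Let $\Pi$ project onto the first $m$ coordinates, and put
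$$v_t=\frac{\Pi u_t}{\|\Pi u_t\|},\qquad T_0=\big\{t:\big|\sqrt K\|\Pi u_t\|-1\big|\le\delta\big\}.$$
Each $u_t$ is uniform up to sign, so Markov's inequality gives $|T_0|\ge|T|/2$ w.h.p. By the choice of $\nu$,
$$\|a_t/\sqrt m-v_t\|\le C\delta^{1/4}\qquad(t\in T_0).\tag{10}$$

We apply Theorem 5 to the family indexed by $T_0$, conditionally on a matrix $B$ with these properties.

### D. Verification of the hypotheses

**Step 1: First moment.** A ball of radius $\theta\sqrt m$ in $\mathbb R^m$ has volume $V\le(2\pi e\theta^2)^{m/2}$, with equality up to a factor $e^{o(m)}$. On $E_t$, the ratio $\|Gq_t\|/\sqrt m$ is $1+O(\delta^{1/4})$ if $K\ge1$, and at most $\theta$ if $K<1$. In both cases,
$$\mathbb P(E_t\mid B)=\theta_0^m\,e^{O(\delta^{1/4})m}.\tag{11}$$
Take $p=\theta_0^me^{-C\delta^{1/4}m}$. Since $\frac1m\ln\binom nd\to K\ln(e/(K\delta))+O(\delta)$, we get $M=|T_0|p\ge e^{3.5m/\ell}$.

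Put $\Gamma=\theta_0^{-2m}\mathbb P(E_t\cap E_{t'}\mid B)$ when $t,t'\in T_0$ and $B$ has the properties above. Put $\Gamma=0$ otherwise. By Markov's inequality, the sum of the pair probabilities over a given class of pairs is w.h.p. at most
$$M^2e^{C\delta^{1/4}m}\,\mathbb E[\Gamma;\text{ the class}],\tag{12}$$
where the expectation is that of Lemma 2. Bounding the joint density of $(Gq_t,Gq_{t'})$ by its maximum gives, for $t\ne t'$,
$$\Gamma\le(e\theta^2/\theta_0^2)^m(1-\rho^2)^{-m/2}.\tag{13}$$

**Step 2: Close pairs.** The codewords are distinct. So for each $t$, at most $e^{nh(\delta/\ell^2)}\le e^{1.5m/\ell}$ indices $t'$ have $\Delta\le\delta/\ell^2$. By (11), these pairs contribute at most
$$Me^{1.5m/\ell+C\delta^{1/4}m}\le\tfrac12e^{-m/\ell}M^2.$$

Cover the remaining close pairs by $O(\ell)$ classes $v/2<\Delta\le v$, with $\delta/\ell^2\le v\le\Delta_0$. In such a class, $1-\rho^2\ge v/\mu^2$, and $\mu\le2\ell$. Lemma 2(c), applied at $\ell^2v$, and (13) bound the expectation of $\Gamma$ over the class by
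$$(C\ell^2v)^d\,(C\ell/\sqrt v)^m\le\big(C\ell^{2K+1}\Delta_0^{K-1/2}\big)^m=(C/\ell)^m.$$
Together with (12), this proves (7) w.h.p.

**Step 3: Distant pairs for $K\ge1$.** Let $\psi$ be the angle between $v_t$ and $v_{t'}$, and put $\zeta=\delta^{1/8}$. Under $\mathbb E_0$, these vectors span independent uniform lines in $\mathbb R^m$. Lemma 2(a), Lemma 2(b) and Lemma 4 give
$$\mathbb P(\sin\psi\le\zeta)\le(\zeta+K\delta)^d+e^{dK\delta/\zeta}\zeta^{m-1}\le\delta^{m/9}.$$
For distant pairs, $0\le\rho\le1-2\Delta_0/\mu^2$, so (13) gives $\Gamma\le\ell^{Cm}$. Distant pairs with $\sin\psi\le\zeta$ thus contribute at most 1 to $\mathbb E\Gamma$.

For the other pairs, we use a bound that does not involve $\rho$. Whatever the variance, the density of a centered isotropic Gaussian vector in $\mathbb R^m$ at a point of squared norm $mr^2$ is at most $(2\pi er^2)^{-m/2}$. Apply this to the independent vectors $G(q_t\pm q_{t'})/\sqrt2$. The density of $(Gq_t,Gq_{t'})$ at $-\sqrt m\,(y,y')$ is then at most
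$$(2\pi e)^{-m}\Big(\tfrac12\|y+y'\|\,\|y-y'\|\Big)^{-m}.$$
On $E_t\cap E_{t'}$, (10) places $y$ and $y'$ within $C\delta^{1/4}$ of $v_t$ and $v_{t'}$. Moreover, $\frac12\|v_t+v_{t'}\|\|v_t-v_{t'}\|=\sin\psi$. Multiplying by $V^2$ gives, when $\sin\psi>\zeta$,
$$\Gamma\le(\sin\psi-C\delta^{1/4})^{-m}\le e^{C\zeta m}\sin^{-m}\psi.$$

Orthogonal projection does not increase areas. So on $T_0$ we have $\sin\phi\ge\|\Pi u_t\|\|\Pi u_{t'}\|\sin\psi\ge\zeta/(2K)$. By Lemma 2(b), the contribution of these pairs is at most
$$e^{C\zeta m}\,\mathbb E_0[\sin^{-m}\psi;\ \sin\psi>\zeta].$$
Under $\mathbb E_0$, the density of $\psi$ is at most $C\sqrt m\,\sin^{m-2}\psi$. The powers of the sine cancel, and the last expectation is at most $C\sqrt m/\zeta^2$. By (12), condition (8) holds w.h.p. with $\epsilon=\delta^{1/9}$.

**Step 4: Distant pairs for $1/2<K<1$.** Here (13) reads $\Gamma\le(1-\rho^2)^{-m/2}$. Both $1-\rho$ and $1+\rho$ are at least $\omega^2$, and
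$$1-\rho^2\ge\max\{\omega^2,\ 4\Delta(1-\Delta)/\mu^4\}.$$
By Lemma 2(d), pairs with $|\Delta-\phi/\pi|>\delta^{1/4}$ contribute at most $2e^{-m/\sqrt\delta}\omega^{-m}\le1$.

The product formula for the cosine gives $\sin\phi\le4\phi(\pi-\phi)/\pi^2$ on $[0,\pi]$. For the other pairs, it follows that
$$\sin\phi\le\mu^4(1-\rho^2)+4\delta^{1/4}\le e^{3\omega^2}(1-\rho^2).$$
Thus $\Gamma\le e^{3\omega^2m/2}\max\{\sin\phi,\omega^2\}^{-m/2}$. By Lemma 2(a) and $d\ge m/2$,
$$\mathbb E\max\{\sin\phi,\omega^2\}^{-m/2}\le1+\frac m2\int_{\omega^2}^1\frac{(v+K\delta)^d}{v^{m/2+1}}\,dv\le1+\frac m{2\omega^2}e^{dK\delta/\omega^2}.$$
Since $\omega$ is a fixed negative power of $\ell$, (12) proves (8) w.h.p. with $\epsilon=2\omega^2$.

**Concluding.** Put
$$\xi_0=\frac\omega{\sqrt{1+\nu^2}},\qquad\vartheta=\frac{\mu\theta(1+\theta)}\omega.$$
By Theorem 5 and (9), the distance from $\xi_0g$ to $H\mathcal C(B)$ is w.h.p. at most $\xi_0\vartheta\sqrt m$. The set $H\mathcal C(B)$ is independent of $g$ and has a rotation-invariant law. Also, $\|g\|/\sqrt m\to1$ in probability. The same bound therefore holds for $\xi_0s$, up to $o(\sqrt m)$.

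Let the precoder choose $x\in\mathcal C(B)$ minimizing $\|Hx-\xi_0s\|$. Uniform integrability gives
$$\limsup_m\tfrac1m\mathbb E\|Hx-\xi_0s\|^2\le\xi_0^2\vartheta^2.$$
The quantity under the $\limsup$ equals $\frac1m\mathbb E\|Hx-\xi s\|^2+(\xi-\xi_0)^2$. Hence
$$\limsup_m\frac1{\mathrm{SDNR}}\le\frac{\vartheta^2+1/(\xi_0^2\,\mathrm{snr})}{(1-\vartheta)^2}.$$

For $K\ge1$, we have $\vartheta\sim(K\delta/e)^K$ and $\xi_0\sim\ell$ as $\delta\to0$. The noise term is then negligible when $\mathrm{snr}\ge\delta^{-2K}$, which proves Theorem 3. For $1/2<K<1$, we have $\vartheta\le\delta^K\ell^C$, which proves Theorem 4(a). ∎

## Appendix E. Proof of Theorem 4(b)

Condition on $B$ and $s$, and put $\mathcal Q=\mathcal C(B)/\sqrt n$. In this section, $C$ denotes absolute constants.

The codebook has VC dimension at most $k$. By Lemma 6, $\mathcal Q$ has an $r$-net of size at most $(C/r)^{2k}$ for every $r\le1$. For $r\le1/2$, let $\mathcal D_r$ be the set of differences $q-q'$ of points of $\mathcal Q$ with $\|q-q'\|\le r$. Dudley's inequality gives
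$$w(\mathcal Q)\le C\sqrt k,\qquad w(\mathcal D_r)\le Cr\sqrt{k\ln(1/r)}.$$
The first bound, with the symmetry of $\mathcal Q$, implies $|\xi|\le C$.

Let $G$ be the projection of $\sqrt nH$ onto $s^\perp$. It is a standard Gaussian matrix with $m-1$ rows. By Chevet's inequality and Gaussian concentration, w.h.p.
$$\sup_{v\in\mathcal D_r}\|Gv\|\le\varrho\sqrt m,\qquad\varrho=Cr\sqrt{\ln(1/r)}.$$
The probability that some point $q$ of the $r$-net has $\|Gq\|\le2\varrho\sqrt m$ is at most $(C/r)^{2Km}(C\varrho)^{m-1}$. Since $2K<1$, this tends to zero for a small $r$ depending only on $K$.

Thus w.h.p. every codeword satisfies $\|Hx-\xi s\|\ge\|Gx\|/\sqrt n\ge\varrho\sqrt m$. All estimates are uniform in $B$, $s$ and $n$, so $\limsup_m\mathrm{SDNR}\le C/\varrho^2$. ∎

## Appendix F. Technical lemmas

**Lemma 3 ([8]).** For every $B\in\mathbb R^{n\times k}$, $\ |\mathcal C(B)|\le2N(n,k)$.

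**Lemma 4.** The angle $\phi$ between a fixed line and a uniform line in $\mathbb R^p$, $p\ge2$, has density proportional to $\sin^{p-2}\phi$. Moreover, $\mathbb P(\sin\phi\le v)\le v^{p-1}$.

*Proof.* The density follows from spherical coordinates. The density of $\sin\phi$ is then proportional to $v^{p-2}(1-v^2)^{-1/2}$. Its ratio to $(p-1)v^{p-2}$ is increasing, which gives the bound. ∎

**Lemma 5 ([15, Proposition 2.1.1]).** For a product probability measure on $m$ factors and the Hamming distance $d_H$,
$$\mathbb P(\mathcal A)\,\mathbb P\big(d_H(\cdot,\mathcal A)\ge j\big)\le e^{-j^2/m}.$$

**Lemma 6 ([16]).** A subset of $\{\pm1\}^n$ with VC dimension at most $k$ and pairwise Hamming distances at least $\varepsilon n$, where $0<\varepsilon\le1$, has at most $e(k+1)(2e/\varepsilon)^k$ elements.

**Lemma 7 ([17, Lemma 2.1]).** If $B\in\mathbb R^{n\times k}$ is standard Gaussian, then with probability at least $1-2e^{-k/2}$,
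$$\sup_{\|u\|=1}\Big|\tfrac1n\|Bu\|_1-\sqrt{2/\pi}\Big|\le5\sqrt{k/n}.$$

**Lemma 8 (Standard Gaussian inequalities; see [18]).** Let $U$ be a bounded set with covering numbers $\mathcal N(U,r)$, and let $G$ be standard Gaussian with $m$ rows.

- *Concentration.* A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $v$ with probability at most $e^{-v^2/2}$.
- *Sudakov.* If the points of $U$ have pairwise distances at least $\gamma$, then $w(U)\ge c\gamma\sqrt{\ln|U|}$.
- *Dudley.* $w(U)\le C\int_0^\infty\sqrt{\ln\mathcal N(U,r)}\,dr$.
- *Chevet.* $\mathbb E\sup_{v\in U}\|Gv\|\le C\big(w(U)+\sqrt m\,\sup_{v\in U}\|v\|\big)$.
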